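# Restricted Chase Confluence: One Hyperjump per Result

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted chase may apply existential rules in any fair order, and different orders may produce non-isomorphic results. We ask how hard it is to tell whether this happens for a given knowledge base and, more generally, to count the results. Carral, Gerlach, Larroque and Thomazo proved that having no infinite result is $\Pi^1_1$-complete, that is, equivalent to the hyperjump of the empty set. We show that this is the first level of an infinite hierarchy. For every $k\ge1$, having at most $k$ results up to isomorphism is many-one equivalent to the $(k+1)$-st hyperjump, and so is having at most $k$ infinite results. In particular, uniqueness of the result is $\Pi^1_1$-complete *relative to an oracle for termination*. Having countably many results is $\Sigma^1_2$-complete, and some knowledge base has exactly $\aleph_1$ results. All lower bounds hold for one fixed set of multi-head rules, with the database as input. The same theorems hold for breadth-first sequences, although their termination is semi-decidable.

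## 1 Introduction

The chase turns a knowledge base (KB), consisting of existential rules and a database, into a universal model. Its restricted variant applies a rule only where the rule is not yet satisfied, so the model depends on the order of rule applications.

**Example 1.** Take the database $\{\mathtt{Employee}(a),\mathtt{Founder}(a)\}$ and the rules
$$\mathtt{Employee}(x)\to\exists y.\,\mathtt{ReportsTo}(x,y)\qquad \mathtt{Founder}(x)\to\mathtt{ReportsTo}(x,x).$$
A null is created if and only if the left rule is applied first. The KB therefore has two results up to isomorphism.

All results of a KB are homomorphically equivalent, so Boolean conjunctive queries cannot distinguish them. Queries with negation or counting can. It is thus natural to ask whether a KB is *confluent*, meaning that all of its results are isomorphic. We study the following classes:

- The class $\mathsf{CRK}_k$ of all KBs with at most $k$ restricted chase results up to isomorphism.
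- The class $\mathsf{CRK}^\infty_k$ of all KBs with at most $k$ infinite restricted chase results up to isomorphism.

Confluence is $\mathsf{CRK}_1$. Universal termination is $\mathsf{CRK}^\infty_0$, which is $\Pi^1_1$-complete by a theorem of Carral, Gerlach, Larroque and Thomazo [2].

Our main result is that, for every $k\geq1$, both classes are many-one equivalent to $\mathcal O_{k+1}$, the $(k+1)$-st hyperjump of the empty set. The definition of confluence ("for any two sequences there is an isomorphism") suggests that it is $\Pi^1_2$-complete. It is not, since every $\mathcal O_k$ is $\Delta^1_2$. Yet confluence is not even hyperarithmetic in termination, and every further result that we tolerate costs exactly one more hyperjump.

The obstacle to such lower bounds is that the chase never deletes anything. The usual simulations of machines leave the whole computation in the result, where an isomorphism has to preserve it. We need the chase to make choices, act on them, and then hide them.

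**Example 2.** Take the database $\{\mathtt{Tok}(t),\mathtt{Tok}(s),\mathtt{Dead}(s),\mathtt{Red}(s),\mathtt{Blue}(s)\}$ and the rules
$$\mathtt{Tok}(x)\to\exists y.\,\mathtt{Dead}(x)\wedge\mathtt{Tok}(y)\wedge\mathtt{Red}(y)\qquad \mathtt{Tok}(x)\to\exists y.\,\mathtt{Dead}(x)\wedge\mathtt{Tok}(y)\wedge\mathtt{Blue}(y).$$
Since $y$ can be mapped to $s$, a rule is applicable to a token exactly when that token is not dead. The chase thus creates tokens forever and chooses one colour for each. The numbers of red and blue tokens distinguish infinitely many results. Now add the rule $\mathtt{Dead}(x)\to\mathtt{Red}(x)\wedge\mathtt{Blue}(x)$. The same choices are made, but the KB becomes confluent.

We extend this idea so that the chase runs a non-deterministic machine and retains only the isomorphism type of its output.

Sections 2 and 3 contain preliminaries and related work. Section 4 proves the main result using a construction that is carried out in Section 5. Section 6 treats infinitely many results, Section 7 treats breadth-first sequences, and Section 8 lists open problems.

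## 2 Preliminaries

**The Chase.** We follow [2]. A *fact* is an atom over constants and nulls, and a *database* is a finite set of null-free facts. A *rule* has the form $B[\vec x,\vec y]\to\exists\vec z.\,H[\vec y,\vec z]$ for conjunctions of atoms $B$ and $H$. A *KB* $\langle\Sigma,D\rangle$ consists of a finite rule set and a database.

A *trigger* is a rule together with a substitution $\sigma$ of its universal variables. It is *loaded* for a fact set $F$ if $F$ includes its *support* $\sigma(B)$. It is *obsolete* for $F$ if some extension of $\sigma$ maps $H$ into $F$, and *active* if it is loaded and not obsolete. *Applying* it adds $\sigma(H)$, with fresh nulls for $\vec z$.

A *derivation* $F_0,F_1,\dots$ starts with $D$ and applies one active trigger per step. It is a *chase sequence* if it is *fair*: each trigger that is loaded at some point is eventually obsolete. The *result* of a chase sequence is $\bigcup_iF_i$, which is infinite exactly when the sequence is. *Isomorphisms* of fact sets fix all constants, and results are always counted up to isomorphism.

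Given a KB, we number the facts over its signature and view fact sets and sequences as subsets of $\mathbb N$. The statement "$X$ is a chase sequence with result $F$" is arithmetical. Hence the set of results and the set of infinite results are $\Sigma^1_1$, uniformly in the KB.

**Computability Theory.** A *tree* is a prefix-closed set of finite sequences, by default over $\mathbb N$. Branches are infinite, and $[T]$ is the set of branches of $T$. For $Z\subseteq\mathbb N$, let $T^Z_e$ contain $\sigma$ if machine $e$ with oracles $\sigma$ and $Z$ does not halt within $|\sigma|$ steps. By convention, this depends only on the first $|\sigma|$ bits of $Z$.

The *hyperjump* of $Z$ is $\mathcal O^Z=\{e\mid [T_e^Z]=\emptyset\}$. The least ordinal that is not the type of a $Z$-computable well-order is $\omega_1^Z$. We put
$$\mathcal O_0=\emptyset,\qquad\mathcal O_{k+1}=\mathcal O^{\mathcal O_k},\qquad\lambda_k=\omega_1^{\mathcal O_k}.$$
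A set is *hyperarithmetic in* $Z$ if it is $\Delta^1_1(Z)$. Completeness always refers to computable many-one reductions. The next two facts can be found in [15].

**Fact 3 (Kleene, Spector).** The set $\mathcal O^Z$ is $\Pi^1_1(Z)$-complete, is not $\Sigma^1_1(Z)$, and computes $Z$. The ordinal $\omega_1^Z$ is a limit, is closed under addition, and is smaller than $\omega_1^{\mathcal O^Z}$. If $Y$ is hyperarithmetic in $Z$, then $\omega_1^Y\le\omega_1^Z$. The relation "$Y$ is hyperarithmetic in $Z$" is $\Pi^1_1$.

**Fact 4 (Gandy).** Every non-empty $\Sigma^1_1(Z)$ family of subsets of $\mathbb N$ has a member $Y\le_T\mathcal O^Z$ with $\omega_1^{Y\oplus Z}=\omega_1^Z$.

**Back-and-Forth Equivalence.** We regard fact sets as structures in which the constants of the KB are named. Two tuples are $\equiv_0$-equivalent if they satisfy the same atomic formulas. For $\alpha>0$, they are $\equiv_\alpha$-equivalent if, for each $\beta<\alpha$, every one-element extension of either tuple is $\equiv_\beta$-equivalent to some one-element extension of the other. We write $F\equiv_\alpha F'$ if the empty tuples are equivalent.

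Given a well-order $W$ of type $\alpha$, these relations are the unique solution of an arithmetical recursion along $W$. So $F\equiv_\alpha F'$ is both $\Sigma^1_1$ and $\Pi^1_1$ in $W,F,F'$, uniformly.

**Fact 5 (Scott, Nadel [14]; see [1, Chapter VII]).** For fact sets $F,F'$ and $\alpha\ge\omega_1^F+\omega$, we have $F\equiv_\alpha F'$ if and only if $F\cong F'$.

**Linear Orders.** All orders are countable. We write $\eta$ for the order of the rationals, $\omega^*$ for that of the negative integers, and $A\cdot B$ for $B$ copies of $A$. The type of the largest well-ordered initial segment of $L$ is $\mathrm{wf}(L)$.

In the *Kleene–Brouwer order* of a tree, $\sigma$ precedes $\tau$ if it properly extends $\tau$ or is smaller at the first position where they differ. Over a well-ordered alphabet, this is a well-order exactly when the tree has no branch, and the coordinatewise limit of a descending sequence is a branch.

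The next two lemmas are classical. We include short proofs of the forms we need.

**Lemma 6 (Harrison [8]).** There are linear orders $B^Z_n$, computable uniformly from $Z$ and $n$, with the following properties. If $n\in\mathcal O^Z$, then $B^Z_n$ is a well-order. Otherwise it is not a well-order and $\mathrm{wf}(B_n^Z)=\omega_1^Z$.

*Proof.* Not being hyperarithmetic in $Z$ is a $\Sigma^1_1$ property. Hence there is a uniformly $Z$-computable tree that has branches, none of them hyperarithmetic in $Z$. Let $B^Z_n$ be the Kleene–Brouwer order of its product with $T_n^Z$. This is a well-order exactly when $n\in\mathcal O^Z$, and it has no descending sequence hyperarithmetic in $Z$.

Let $n\notin\mathcal O^Z$, and let $I$ be the largest well-ordered initial segment. The predecessors of any point of $I$ form a $Z$-computable well-order, so $I$ has type at most $\omega_1^Z$. If its type were $Z$-computable, then $I$ would be hyperarithmetic in $Z$. Its complement is non-empty and has no least element, so we would obtain a descending sequence hyperarithmetic in $Z$. ∎

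Let $\omega^L$ be the set of finitely supported functions $L\to\mathbb N$, compared at the largest point where they differ.

**Lemma 7.** If $L$ is not a well-order and $\mathrm{wf}(L)=\alpha$, then $\omega^L\cong\omega^\alpha\cdot(1+\eta)$. Different ordinals $\alpha$ give non-isomorphic orders.

*Proof.* Write $L=\alpha+L'$, where $L'$ is non-empty and has no least element. Then $\omega^L\cong\omega^\alpha\cdot\omega^{L'}$. The order $\omega^{L'}$ has a least and no greatest element. It is dense: if $f<g$ last differ at $x$, increase $f$ at some point below $x$. Thus $\omega^{L'}\cong1+\eta$. Finally, $\mathrm{wf}(\omega^\alpha\cdot(1+\eta))=\omega^\alpha$, which determines $\alpha$. ∎

## 3 Related Work

| Sequences | No infinite result | At most $k\ge1$ results | Countably many results |
|---|---|---|---|
| Fair | $\Pi^1_1$-complete [2] | $\Pi^1_1(\mathcal O_k)$-complete | $\Sigma^1_2$-complete |
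| Breadth-first | in RE [2] | $\Pi^1_1(\mathcal O_k)$-complete | $\Sigma^1_2$-complete |

*Table 1. Counting the restricted chase results of a KB. Entries without a citation are proved here.*

**Termination.** Undecidability of chase termination is studied in [3, 6, 7]. The closest work to ours is [2], which settles the first column of Table 1. Its hardness proof stacks the emergency brakes of Krötzsch, Marx and Rudolph [10], and it relies on a fair sequence being able to postpone a trigger for arbitrarily long.

From the brakes we borrow the idea of a special term that satisfies rule heads. We also use flooding, that is, rules that make a relation total [5, 6, 7]. Here flooding hides a computation that keeps running, and no long postponement is needed.

**Uniqueness of Results.** The chase is Church–Rosser for functional and join dependencies [13]. For existential rules, results are unique up to homomorphic equivalence [4], and the core chase restores uniqueness up to isomorphism when it terminates [3]. Krötzsch [9] and Küchenmeister et al. [11] give sufficient conditions under which all sequences that respect a rule precedence have the same result. We know of no earlier classification of confluence or of the number of results.

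**Counting Models.** Lempp and Slaman [12] classify the analogous index sets for first-order theories. Having one countable model is $\Pi^0_3$-complete, and having finitely many but more than one is $\Pi^1_1$-complete. Counting chase results turns out to be much harder. Analytic classes of structures with exactly $\aleph_1$ isomorphism types were found by Friedman and by Kunen (see [17]). The orders $\omega^\alpha\cdot(1+\eta)$ come from that line of work and from Harrison [8].

## 4 Finitely Many Results

**Theorem 8.** For every $k\ge1$, the classes $\mathsf{CRK}_k$ and $\mathsf{CRK}_k^\infty$ are $\Pi^1_1(\mathcal O_k)$-complete, that is, many-one equivalent to $\mathcal O_{k+1}$. Hardness holds for a fixed multi-head rule set that does not depend on $k$.

Lemma 10 gives membership and Lemma 11 gives hardness. For membership, we replace isomorphism by a single back-and-forth relation.

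**Lemma 9.** Let $k\ge1$, and let $S$ be a $\Sigma^1_1$ family of fact sets with more than $k$ isomorphism types. Then $S$ has $k+1$ members that are pairwise inequivalent under $\equiv_{\lambda_{k-1}+\omega}$.

*Proof.* We choose pairwise non-isomorphic $F_0,\dots,F_k\in S$ with $F_i\le_T\mathcal O_{i+1}$ and $\omega_1^{F_i}\le\lambda_i$. Fact 4 provides $F_0$.

Let $1\le i\le k$. The set $\mathcal O_i$ computes $F_0,\dots,F_{i-1}$. By Fact 3, it also computes a well-order of type $\lambda_{i-1}+\omega$. Therefore
$$S_i=\{F\in S\mid F\not\equiv_{\lambda_{i-1}+\omega}F_j\text{ for all }j<i\}$$
is $\Sigma^1_1(\mathcal O_i)$. By Fact 5, $S_i$ consists of the members of $S$ that are isomorphic to none of $F_0,\dots,F_{i-1}$. So it is non-empty, and Fact 4 provides $F_i\in S_i$.

For $j<i\le k$ we have $\omega_1^{F_j}\le\lambda_{k-1}$, so Fact 5 gives $F_j\not\equiv_{\lambda_{k-1}+\omega}F_i$. ∎

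**Lemma 10.** For $k\geq1$, the classes $\mathsf{CRK}_k$ and $\mathsf{CRK}^\infty_k$ are $\Pi^1_1(\mathcal O_k)$.

*Proof.* Fix an $\mathcal O_k$-computable well-order $W$ of type $\lambda_{k-1}+\omega$. By Lemma 9, a KB has more than $k$ results exactly when it has $k+1$ results that are pairwise inequivalent under $\equiv_{\lambda_{k-1}+\omega}$. This condition is $\Sigma^1_1(W)$, uniformly in the KB. The same argument applies to infinite results. ∎

**Lemma 11.** There is a rule set $\Sigma^*$ such that, from $k\ge1$ and $e$, one can compute a database $D$ with the following properties. All results of $\langle\Sigma^*,D\rangle$ are infinite. There are exactly $k$ of them if $e\in\mathcal O_{k+1}$, and exactly $k+1$ otherwise.

The proof uses the chase only through Proposition 13 below, which we prove in Section 5.

**Definition 12.** A *specification* is a pair $\langle T,L\rangle$, given by machine indices, such that:

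- $T$ is a computable tree that has the all-zero sequence $\bar0$ as a branch.
- $L$ assigns to every $G\in\mathbb N^{\mathbb N}$ a linear order $L(G)$ that has a least element and is not a well-order. A single oracle machine decides its domain and order relation from $G$.

Its *spectrum* is the set of ordinals $\{\mathrm{wf}(L(G))\mid G\in[T]\}$.

**Proposition 13.** There is a rule set $\Sigma^*$ such that, from any specification, one can compute a database $D$ with the following properties.

1. Every chase sequence of $\langle\Sigma^*,D\rangle$ is infinite and determines a linear order, of which it computes a copy.
2. Two sequences have isomorphic results if and only if their orders are isomorphic.
3. Up to isomorphism, these orders are exactly the $\omega^\alpha\cdot(1+\eta)$ with $\alpha$ in the spectrum.

By Lemma 7, the number of results is then the size of the spectrum.

To prove Lemma 11, we let a branch guess $\mathcal O_1,\dots,\mathcal O_k$ together with a witness for $e\notin\mathcal O_{k+1}$. We cannot exclude all wrong guesses. Instead, we arrange that all guesses whose first error is at the same level produce the same ordinal.

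*Proof of Lemma 11.* Put $Z_0=\emptyset$. A *guess* consists of sets $Z_1,\dots,Z_k\subseteq\mathbb N$ and sequences $Y$ and $Y_{i,n}$ in $\mathbb N^{\mathbb N}$, for $1\le i\le k$ and $n\in\mathbb N$, such that:

- **(a)** for all $i$ and $n$, we have $n\in Z_i$ or $Y_{i,n}\in[T_n^{Z_{i-1}}]$;
- **(b)** $Z_k=\mathbb N$ or $Y\in[T_e^{Z_k}]$.

Code such data by a single $G\in\mathbb N^{\mathbb N}$, representing membership in $Z_i$ by the entry $0$. Conditions (a) and (b) are $\Pi^0_1$. So the guesses are the branches of a computable tree $T$, obtained uniformly from $k$ and $e$. The sequence $\bar0$ is a guess, since it has $Z_1=\dots=Z_k=\mathbb N$. For every $G$, let
$$L(G)=1+\sum_{i=1}^k\ \sum_{n\in Z_i}B_n^{Z_{i-1}}+1+\omega^*,$$
with the summands in increasing order of their indices. Then $\langle T,L\rangle$ is a specification. We determine its spectrum.

*Wrong guesses.* Suppose that $i$ is least with $Z_i\neq\mathcal O_i$. Then $Z_{i-1}=\mathcal O_{i-1}$, so (a) gives $\mathcal O_i\subseteq Z_i$. Let $n$ be the least element of $Z_i\setminus\mathcal O_i$.

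By Lemma 6, all summands before $B_n^{Z_{i-1}}$ are well-orders. Their sum is $\mathcal O_{i-1}$-computable, because $\mathcal O_{i-1}$ computes $Z_0,\dots,Z_{i-1}$ and only finitely many of these summands belong to level $i$. So this sum has some type $\gamma<\lambda_{i-1}$. By Lemma 6 again,
$$\mathrm{wf}(L(G))=\gamma+\lambda_{i-1}=\lambda_{i-1}.$$

Every $i\in\{1,\dots,k\}$ occurs. Take $Z_j=\mathcal O_j$ for $j<i$, with suitable branches $Y_{j,n}$, and take $Z_j=\mathbb N$ for $j\ge i$. Hence wrong guesses contribute exactly the $k$ limit ordinals $\lambda_0<\dots<\lambda_{k-1}$.

*Correct guesses.* Suppose that $Z_i=\mathcal O_i$ for all $i$. Since $\mathcal O_k\ne\mathbb N$, condition (b) shows that such a guess exists if and only if $e\notin\mathcal O_{k+1}$. All correct guesses give the same order $L(G)$. Its double sum is a well-order, so $\mathrm{wf}(L(G))$ is a successor ordinal and differs from every $\lambda_i$.

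The spectrum thus has $k$ elements if $e\in\mathcal O_{k+1}$, and $k+1$ otherwise. Proposition 13 completes the proof. ∎

The reduction also shows that a failure of confluence can be invisible to every implementation.

**Corollary 14.** Some KB has exactly two results, although all of its hyperarithmetic (in particular, computable) chase sequences have isomorphic results.

*Proof.* Take $k=1$ and $e\notin\mathcal O_2$ above. The spectrum is $\{\lambda_0,\beta+1\}$, where $\beta$ is the type of $1+\sum_{n\in\mathcal O_1}B^\emptyset_n$. If $\beta$ were computable, then $\mathcal O_1=\{n\mid B_n^\emptyset\text{ embeds into }\beta\}$ would be $\Sigma^1_1$. So $\beta\ge\lambda_0$.

The order $\omega^{\beta+1}\cdot(1+\eta)$ therefore has a point whose predecessors have type $\lambda_0$. By Fact 3, it has no hyperarithmetic copy. By Proposition 13(1), no hyperarithmetic sequence produces it. ∎

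## 5 A Chase That Hides Its Computation

This section proves Proposition 13. We first produce the required orders with a machine, and then simulate that machine with rules.

### The Machine

We use Turing machines that output pairs of tape cells. Cells are identified by *names* from the set $N=\{s,t_0,t_1,\dots\}$.

**Definition 15.** A *pebble machine* has a finite set $Q$ of states with an initial state $q_0$, a finite alphabet $\Gamma$ containing a blank $\square$, and a transition function $\delta$. Each $\delta(q,a)$ is either a singleton $\{\langle q',o\rangle\}$, where $o$ is one of the operations below, or a *choice* $\{\langle q',\mathsf{skip}\rangle,\langle q'',\mathsf{skip}\rangle\}$.

A *configuration* $\langle q,l,r,p\rangle$ consists of a state, two stacks $l,r$ over $\Gamma\times N$, and a name $p$. If $\langle a,v\rangle$ is on top of $r$ and $\langle q',o\rangle\in\delta(q,a)$, the machine may enter $q'$ and perform $o$:

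- $\mathsf{write}_b$ replaces the top of $r$ by $\langle b,v\rangle$.
- $\mathsf{right}$ moves the top of $r$ onto $l$, and $\mathsf{left}$ moves the top of $l$ onto $r$.
- $\mathsf{insert}$ pushes $\langle\square,t_n\rangle$ onto $r$, where $n$ is the number of earlier steps.
- $\mathsf{mark}$ sets $p$ to $v$.
- $\mathsf{emit}$ outputs the pair $\langle p,v\rangle$.
- $\mathsf{skip}$ does nothing.

On input $u=u_1\cdots u_m$, the machine starts in $q_0$ with $l$ empty, $p=s$, and $r=\langle u_1,s\rangle\cdots\langle u_m,s\rangle$ read from the top. The input is *proper* if every run on it satisfies the following:

- It never gets stuck, and it emits no pair twice.
- The emitted pairs form an infinite strict linear order.
- The field of this order omits $s$, $t_0$ and infinitely many other names.

**Lemma 16.** There is a pebble machine $M$ such that, from any specification, one can compute a proper input on which the runs of $M$ emit, up to isomorphism, exactly the orders $\omega^\alpha\cdot(1+\eta)$ with $\alpha$ in the spectrum.

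*Proof.* Let $\langle T,L\rangle$ be a specification, and put $A(G)=\omega^{L(G)}$. By Lemma 7, $A(G)\cong\omega^\alpha\cdot(1+\eta)$ for $\alpha=\mathrm{wf}(L(G))\geq1$. Since $\omega^\alpha$ is infinite and $(1+\eta)\cdot\omega\cong1+\eta$, we have
$$m+A(G)\cong A(G)\ \text{ for finite }m,\qquad A(G)\cdot\omega\cong A(G).\tag{1}$$

We may assume that $A(G)$ has domain $\mathbb N$ and is computed uniformly from $G$. For a finite sequence $\sigma$, let $j\le|\sigma|$ be largest such that all comparisons among $0,\dots,j-1$ are computed from $\sigma$ within $|\sigma|$ steps. Let $A(\sigma)$ be the resulting finite order. These orders grow with $\sigma$, and their union along $G$ is $A(G)$.

The following procedure builds an order as a sum of blocks, always opening new blocks at the right end. It starts with the empty sequence $\sigma$, a counter $m=0$, and one empty *waiting* block. It then chooses bits forever.

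- On $0$, it increments $m$ and adds the next element of a copy of $A(\bar0)$ to the last waiting block.
- On $1$, if $\sigma m\in T$, it sets $\sigma:=\sigma m$ and $m:=0$. It then opens a *main* block, extends every main block to a copy of $A(\sigma)$, and opens an empty waiting block.
- On $1$, if $\sigma m\notin T$, it treats all later bits as $0$.

If $\sigma$ is extended only finitely often, the limit is a finite order followed by $A(\bar0)$. By (1), this is isomorphic to $A(\bar0)$. Otherwise $\sigma$ converges to a branch $G$, and the limit is $\sum_{n}(G(n)+A(G))$. By (1), this is isomorphic to $A(G)$. Every branch $G$ arises, namely from the bits $0^{G(0)}10^{G(1)}1\cdots$. As $\bar0\in[T]$, we obtain exactly the required orders.

Let $M$ be a universal machine that runs this procedure on a specification written between two end markers. It uses a choice to obtain each bit and is otherwise deterministic. It inserts cells only directly before the right marker, and never in its first step. Inserted cells therefore keep their positions, and their names are distinct and differ from $s$ and $t_0$.

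The $j$-th element created by the procedure is represented by the $j$-th inserted cell, the tape being extended when necessary. For each new pair $i<j$ of the order under construction, $M$ walks to the cell of $i$ and marks, then walks to the cell of $j$ and emits. Infinitely many steps are choices, so infinitely many names are never used. Hence the input is proper. ∎

### Schema

We use unary predicates $\mathtt{Sink}$, $\mathtt{Tok}$, $\mathtt{Dead}$ and $\mathtt{Stack}$. Terms satisfying $\mathtt{Tok}$ are *tokens*. They serve both as time points and as names. The other predicates are as follows.

- $\mathtt{Push}_a(x,v,y)$ says that pushing $\langle a,v\rangle$ onto the stack $x$ gives the stack $y$.
- $\mathtt{State}_q(t,l,r,p)$ attaches a configuration to the token $t$.
- $\mathtt{Out}(p,v,y)$ records the output $\langle p,v\rangle$, unless $y$ is the sink $s$.

### The Reduction

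The database for an input $u=u_1\cdots u_m$ has constants $s,t_0,c_0,\dots,c_m$:
$$\begin{aligned}D_u={}&\{\mathtt{Sink}(s),\mathtt{Tok}(s),\mathtt{Dead}(s),\mathtt{Tok}(t_0),\mathtt{State}_{q_0}(t_0,c_0,c_m,s)\}\\&\cup\{\mathtt{Stack}(c_i)\mid 0\le i\le m\}\cup\{\mathtt{Push}_{u_{m-i}}(c_i,s,c_{i+1})\mid0\le i<m\}.\end{aligned}$$

The rule set $\Sigma^*$ contains the following rules, with one copy of the first for each $a\in\Gamma$:
$$\begin{aligned}
\mathtt{Stack}(x)\wedge\mathtt{Tok}(v)&\to\exists y.\,\mathtt{Push}_a(x,v,y)\wedge\mathtt{Stack}(y)&&(R_{\rm push})\\
\mathtt{Dead}(t)\wedge\mathtt{Stack}(l)\wedge\mathtt{Stack}(r)\wedge\mathtt{Tok}(p)&\to\textstyle\bigwedge_{q\in Q}\mathtt{State}_q(t,l,r,p)&&(R_{\rm flood})\\
\mathtt{Sink}(z)\wedge\mathtt{Tok}(p)\wedge\mathtt{Tok}(v)&\to\mathtt{Out}(p,v,z)&&(R_{\rm sink})
\end{aligned}$$
Rule $R_{\rm push}$ builds all stacks, whether or not the machine needs them. The computation is therefore recorded only in the pointers from tokens to stacks, and $R_{\rm flood}$ hides these.

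For every $\langle q',o\rangle\in\delta(q,a)$, the set $\Sigma^*$ also contains the *step rule*
$$\begin{aligned}&\mathtt{State}_q(t,l,r,p)\wedge\mathtt{Push}_a(x,v,r)\wedge\varphi_o\wedge\mathtt{Sink}(z)\wedge\mathtt{State}_{q'}(z,\vec w_o)\wedge\mathtt{Out}(p,v,z)\\&\qquad\to\exists t'.\,\mathtt{Dead}(t)\wedge\mathtt{Tok}(t')\wedge\mathtt{State}_{q'}(t',\vec w_o).\end{aligned}$$
If $o=\mathsf{emit}$, the head also contains $\mathtt{Out}(p,v,y)$ for a further existential variable $y$. The conjunction $\varphi_o$ and the list $\vec w_o$ are given by the following table.

| $o$ | $\varphi_o$ | $\vec w_o$ |
|---|---|---|
| $\mathsf{write}_b$ | $\mathtt{Push}_b(x,v,r')$ | $l,r',p$ |
| $\mathsf{right}$ | $\mathtt{Push}_a(l,v,l')$ | $l',x,p$ |
| $\mathsf{left}$ (one rule per $c\in\Gamma$) | $\mathtt{Push}_c(l',v',l)\wedge\mathtt{Push}_c(r,v',r')$ | $l',r',p$ |
| $\mathsf{insert}$ | $\mathtt{Push}_\square(r,t,r')$ | $l,r',p$ |
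| $\mathsf{mark}$ | empty | $l,r,v$ |
| $\mathsf{emit}$, $\mathsf{skip}$ | empty | $l,r,p$ |

### Correctness of the Reduction

Fix a proper input $u$, and consider any fact set in a derivation for $\langle\Sigma^*,D_u\rangle$. We start with three observations.

**(O1) Typing.** Tokens and stack terms are disjoint. The arguments of $\mathtt{Push}_a$ are a stack term, a token and a stack term. Those of $\mathtt{State}_q$ are a token, two stack terms and a token. Dead terms and the first two arguments of $\mathtt{Out}$ are tokens, and $s$ is the only sink. All of this holds in $D_u$ and is preserved by every rule.

**(O2) Stacks.** Each stack term other than $c_0$ is the last argument of exactly one $\mathtt{Push}$ fact, and $c_0$ is the last argument of none. For given $a,x,v$ there is at most one fact $\mathtt{Push}_a(x,v,y)$. Indeed, only $R_{\rm push}$ adds such facts, it uses a fresh $y$, and its trigger is obsolete once such a fact exists. Reading $c_0$ as the empty stack, each stack term thus *denotes* a stack over letters and tokens, and distinct terms denote distinct stacks.

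**(O3) Blocking.** A loaded step trigger is obsolete if and only if the image of $t$ is dead. Necessity holds because $\mathtt{Dead}(t)$ is in the head. For sufficiency, map the existential variables to $s$. The other head atoms then become $\mathtt{Tok}(s)$ and facts of the support.

**Lemma 17.** Let $F$ be reached by a derivation with exactly $n$ applications of step rules, and call the token created by the $i$-th of them $t_i$. These applications execute a partial run $\rho_0,\dots,\rho_n$ of $M$ on $u$, in the following sense.

1. The tokens of $F$ are $s,t_0,\dots,t_n$, and $t_n$ is the only one that is not dead.
2. Exactly one $\mathtt{State}$ fact has first argument $t_n$, and it denotes $\rho_n$.
3. The facts $\mathtt{Out}(p,v,y)$ with $y\ne s$ correspond one-to-one to the pairs $\langle p,v\rangle$ emitted so far. Each such $y$ occurs in no other fact.

*Proof.* We use induction on the derivation. The claims hold for $D_u$. The rules $R_{\rm push}$, $R_{\rm flood}$ and $R_{\rm sink}$ preserve them. In particular, $R_{\rm flood}$ only adds facts whose first argument is dead.

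By (O1), (O3) and item 1, an active step trigger maps $t$ to $t_n$. By item 2, its first body atom is mapped to the fact denoting $\rho_n$. By (O2), its second body atom identifies the top of $r$. So its rule belongs to a transition $\langle q',o\rangle$ that is available in $\rho_n$.

By (O2) and the table, this transition determines the trigger, and $q'$ together with the image of $\vec w_o$ denotes the successor configuration. For $\mathsf{insert}$, note that the pushed name is $t_n$. Applying the trigger makes $t_n$ dead and creates $t_{n+1}$ with a single $\mathtt{State}$ fact. It adds an $\mathtt{Out}$ fact with a fresh last argument exactly when $o=\mathsf{emit}$. ∎

For a run $\rho$ of $M$ on $u$, let $F(\rho)$ be the fact set consisting of:

- $\mathtt{Sink}(s)$, and $\mathtt{Tok}(t)$ and $\mathtt{Dead}(t)$ for all $t\in N$;
- the $\mathtt{Stack}$ and $\mathtt{Push}$ facts for one term per stack over $\Gamma\times N$, where $c_0,\dots,c_m$ denote the same stacks as in $D_u$;
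- all $\mathtt{State}$ facts permitted by the typing in (O1);
- $\mathtt{Out}(p,v,s)$ for all $p,v\in N$;
- one fact $\mathtt{Out}(p,v,y_{pv})$, with its own null $y_{pv}$, for each pair emitted by $\rho$.

Only the last item depends on $\rho$.

**Lemma 18.** Every chase sequence executes an infinite run $\rho$, and its result is isomorphic to $F(\rho)$.

*Proof.* By fairness and (O2), every stack over the tokens of the result is denoted by exactly one term. By fairness for $R_{\rm flood}$ and $R_{\rm sink}$, the result contains all well-typed $\mathtt{State}$ facts with a dead first argument, and $\mathtt{Out}(p,v,s)$ for all tokens $p,v$.

Suppose that only $n$ step triggers are applied. Since $u$ is proper, some transition is executable in $\rho_n$. By the previous paragraph, its trigger is eventually loaded. It never becomes obsolete, because $t_n$ never becomes dead. This contradicts fairness.

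So the run is infinite and every token is eventually dead. The description of the result now follows from (O1) and Lemma 17. ∎

**Lemma 19.** Every run of $M$ on $u$ is executed by some chase sequence.

*Proof.* Keep a queue, and append triggers to it as soon as they become loaded. At each step, discard obsolete triggers from the front and apply the first active one. This *queue strategy* is fair. It leaves us free to order triggers that become loaded simultaneously.

By Lemmas 17 and 18, we only need to control the choices. The supports of the two triggers for a choice at $t_n$ differ only in the facts $\mathtt{State}_{q'}(s,l,r,p)$ and $\mathtt{State}_{q''}(s,l,r,p)$. Only $R_{\rm flood}$ produces these facts, and it produces both at once. So the two triggers become loaded simultaneously, and we enqueue the desired one first. It is the next step trigger to be applied, and by (O3) its application makes the other one obsolete. ∎

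**Lemma 20.** We have $F(\rho)\cong F(\rho')$ if and only if $\rho$ and $\rho'$ emit isomorphic orders.

*Proof.* The emitted order is defined in $F(\rho)$ by the formula $\exists y.\,\mathtt{Out}(p,v,y)\wedge\neg\mathtt{Sink}(y)$. This gives one direction.

Conversely, let $f$ be an isomorphism between the orders. Both fields omit $s$, $t_0$ and infinitely many other names, so $f$ extends to a permutation of $N$ that fixes $s$ and $t_0$. Extend it to stack terms by renaming every entry. This fixes $c_0,\dots,c_m$, whose stacks contain no name other than $s$. Finally, map $y_{pv}$ to $y_{f(p)f(v)}$. The resulting bijection maps each of the five groups of facts in $F(\rho)$ onto the corresponding group in $F(\rho')$. ∎

*Proof of Proposition 13.* Take the input $u$ from Lemma 16 and the database $D_u$. Associate with a chase sequence the order emitted by its run. The sequence enumerates this order, and hence computes a copy of it. Item 1 now follows from Lemma 18, item 2 from Lemmas 18 and 20, and item 3 from Lemmas 16, 18 and 19. ∎

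## 6 Infinitely Many Results

**Theorem 21.** The class of KBs with at most countably many results is $\Sigma^1_2$-complete, and hardness holds for the fixed rule set $\Sigma^*$. Moreover, some KB has exactly $\aleph_1$ results, whether or not the continuum hypothesis holds.

*Proof.* *Membership.* By Fact 5, a KB has countably many results if and only if there are sets $Y$ and $W$ such that:

1. $W$ is a well-order, of type $\alpha$ say;
2. every $Y$-computable linear order has a descending sequence or embeds into $W$;
3. every result is $\equiv_{\alpha+\omega}$-equivalent to one of the fact sets coded by the columns of $Y$.

Given condition 1, condition 2 says that $\alpha\ge\omega_1^Y$. Conditions 1 and 3 are $\Pi^1_1$ and condition 2 is $\Sigma^1_1$, so the whole statement is $\Sigma^1_2$.

*Hardness.* By Kleene's normal form theorem, $E=\{e\mid\exists Z.\,[T_e^Z]=\emptyset\}$ is $\Sigma^1_2$-complete. We reduce $E$ using Shoenfield's tree [16].

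Enumerate the finite sequences over $\mathbb N$ computably as $\sigma_0,\sigma_1,\dots$ with $|\sigma_i|\le i$. For a linear order $J$, let $S_e(J)$ be the tree of all sequences $\langle z_0,y_0\rangle\cdots\langle z_{n-1},y_{n-1}\rangle$ over $\{0,1\}\times J$ that satisfy the following condition for all $i,j<n$:
$$\text{if }\sigma_i\in T_e^{z_0\cdots z_{n-1}}\text{ and }\sigma_i\text{ properly extends }\sigma_j,\text{ then }y_i<_Jy_j.$$
A branch describes a set $Z$ and a map from $T^Z_e$ to $J$ that strictly decreases along extensions.

Let $K_e(J)$ be the Kleene–Brouwer order of $S_e(J)$, with $\{0,1\}\times J$ ordered lexicographically. It is non-empty, and its type depends only on $e$ and the type of $J$. A countable tree has no branch exactly when it has a rank function into a countable ordinal. Hence $e\in E$ if and only if $K_e(\beta)$ fails to be a well-order for some countable ordinal $\beta$.

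For $G\in\mathbb N^{\mathbb N}$, define an order $J(G)$ on $\mathbb N$ by placing each $n$ above exactly $\min(G(n),n)$ of the numbers $0,\dots,n-1$. Every linear order on $\mathbb N$ arises in this way. Consider the specification consisting of the full tree and
$$L(G)=1+\sum_{x\in J(G)}K_e(\{y\mid y<_{J(G)}x\})+\omega^*.$$

Suppose that $e\notin E$. Whenever $J(G)$ is a well-order of type $\beta$, we have $\mathrm{wf}(L(G))\ge\beta$. The spectrum is then an unbounded set of countable ordinals, so it has size exactly $\aleph_1$.

Suppose that $e\in E$. Fix a countable $\beta_0$ such that $K_e(\beta_0)$ is not a well-order, and let $\beta=\mathrm{wf}(J(G))$.

- If $\beta>\beta_0$, then $L(G)$ begins with $1+\sum_{\gamma\le\beta_0}K_e(\gamma)$. This is not a well-order, so it determines $\mathrm{wf}(L(G))$ independently of $G$.
- If $\beta\le\beta_0$, then $L(G)$ is $1+\sum_{\gamma<\beta}K_e(\gamma)$ followed by an order without a least element. So $\mathrm{wf}(L(G))$ depends only on $\beta$.

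The spectrum is therefore countable. Proposition 13 yields both the reduction and, for any $e\notin E$, a KB with exactly $\aleph_1$ results. ∎

## 7 Breadth-First Sequences Do Not Simplify Counting

Carral et al. [2] call a derivation *breadth-first* if every trigger loaded for $F_i$ becomes obsolete within $n$ further steps, where $n$ is the number of triggers active for $F_i$. They show that this strengthening of fairness makes universal termination of KBs semi-decidable. No higher level of our hierarchy drops in this way.

**Theorem 22.** Theorems 8 and 21 and Corollary 14 remain true if only breadth-first chase sequences are considered.

*Proof.* Being breadth-first is an arithmetical property. So the breadth-first results form a $\Sigma^1_1$ family, uniformly in the KB, and this is all that the upper bounds use.

For the remaining claims, it suffices to show that the queue strategy of Lemma 19 is breadth-first. Then the KBs of Proposition 13 have the same results under both notions.

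Consider a trigger that is active for $F_i$. As long as it remains active, every applied trigger is either this one or ahead of it in the queue. Each applied trigger was therefore loaded for $F_i$, and also active for $F_i$, because obsolete triggers stay obsolete. No trigger is applied twice. Hence the trigger under consideration is obsolete after at most $n$ steps. ∎

## 8 Open Problems

Our theorems concern a given KB. One can also ask whether a rule set has at most $k$ results on *every* database. The $\Pi^1_1(\mathcal O_k)$ upper bound carries over, since databases can be enumerated. Our lower bound does not: a database may contain an unfinished computation whose names are constants, and isomorphisms must fix these. We leave the exact complexity open for $k\ge1$.

Our step rules also need several head atoms, in order to make one token dead and create the next in a single application. It remains open whether the hierarchy survives for single-head rules, and whether confluence is decidable for guarded or linear rules.
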